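# Scalar vs. Vector-Valued Null Space Properties: Every Sparsity Threshold Occurs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real matrix, the null space property governing $\ell_1$-recovery on a given support is known to be the same for real entries and for entries in a Euclidean space. We compare the two properties when the entries lie in an arbitrary finite-dimensional real normed space and the support has at most $s$ elements. They agree for all matrices exactly when any $s$ points of the dual unit ball lie in a centered zonotope inside that ball. This is always the case for $s\le 2$. We also identify the optimal factor between the two null space constants. Our main result is that the agreement can stop at any prescribed level. For every $s\ge2$, there is a smooth norm on $\mathbb R^{s+1}$ for which the properties agree for all matrices on all supports of size at most $s$, but disagree for some matrix on a support of size $s+1$.

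Pour une matrice réelle, nous comparons la propriété du noyau scalaire à son analogue à valeurs dans un espace normé réel de dimension finie. Elles coïncident pour toute matrice et tout support de taille au plus $s$ si et seulement si $s$ points quelconques de la boule unité duale appartiennent à un zonotope centré contenu dans cette boule. Pour tout $s\ge2$, nous construisons une norme lisse sur $\mathbb R^{s+1}$ pour laquelle cette équivalence vaut jusqu'à la taille $s$ et cesse à la taille $s+1$.

&nbsp;

Consider a signal $\mathbf x=(x_1,\dots,x_N)$ with few nonzero entries, each belonging to a normed space $X=(\mathbb R^n,\|\cdot\|)$. It is observed through $\mathbf y=A\mathbf x$, where $A$ is a real $m\times N$ matrix. This model covers real vectors, complex vectors, and families of $n$ jointly sparse vectors. A standard decoder is

$$(\mathrm P_X)\qquad \text{minimize }\ \sum_{j=1}^N\|z_j\|\quad\text{subject to } A\mathbf z=\mathbf y .$$

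Write $\ker_XA=\{\mathbf u\in X^N: A\mathbf u=0\}$. By [1, Theorem 3.1], every signal supported on a set $S$ is the unique solution of $(\mathrm P_X)$ for its own measurements if and only if

$$\sum_{j\in S}\|u_j\|<\sum_{\ell\in\overline S}\|u_\ell\|\quad\text{for all }\mathbf u\in\ker_XA\setminus\{0\}.\tag{1}$$

The *null space constant* $\rho_X(A,S)$ is the least $\rho$ such that

$$\sum_{j\in S}\|u_j\|\le\rho\sum_{\ell\in\overline S}\|u_\ell\|\quad\text{for all }\mathbf u\in\ker_XA,\tag{2}$$

with $\rho_X(A,S)=\infty$ if there is no such $\rho$. By compactness, (1) means that $\rho_X(A,S)<1$. Signals with collinear entries show that $\rho_{\mathbb R}(A,S)\le\rho_X(A,S)$.

Foucart and Gribonval [3] proved that the real and complex versions of (1), and of its stable form (2), are equivalent. Lai and Liu [6] extended the equivalence to Euclidean spaces of any dimension and to $\ell_q$-minimization. For other norms, the question is which inequalities between sums of absolute values survive when scalars are replaced by vectors. It is classical that all of them survive exactly when $X$ embeds isometrically in $L_1$, that is, when the dual unit ball is a zonoid [7, 10]. Burger [2] showed that no finite list of such inequalities characterizes zonoids.

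Sparse recovery, however, involves only a few terms on the left of (2), while their number on the right is unrestricted. We therefore fix the sparsity $s$ and let $\kappa_s(X)$ be the least $\kappa$ such that

$$\rho_X(A,S)\le\kappa\,\rho_{\mathbb R}(A,S)\quad\text{whenever }|S|\le s\text{ and }\rho_{\mathbb R}(A,S)<\infty .$$

The *threshold* of $X$ is the supremum of the $s$ for which $\kappa_s(X)=1$. Theorem 1 determines $\kappa_s(X)$ for every norm and shows that the threshold is at least $2$. Combined with Burger's result, it implies that finite thresholds can be arbitrarily large, but not which values they take. Theorem 2, our main result, shows that every integer $s\ge2$ occurs.

Below, $K$ is the unit ball of the dual norm. A *zonotope* is a finite sum $Z=\sum_k[-z_k,z_k]$ of centered segments, and $h_Z(u)=\sum_k|\langle z_k,u\rangle|$ is its support function. We put

$$\beta_s=\mathbb E|\varepsilon_1+\dots+\varepsilon_s|$$

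for independent uniform signs $\varepsilon_j$. Thus $\beta_1=\beta_2=1$, $\beta_3=3/2$, and $\beta_s\sim\sqrt{2s/\pi}$. This number is Grünbaum's projection constant of $\ell_1^s$ [5], and its role for zonoids containing the cross-polytope is due to Schneider [8].

Finally, we introduce a test matrix $T_s=[\,H\mid D\,]$ with rows indexed by $\varepsilon\in\{\pm1\}^s$. The block $H$ has entries $H_{\varepsilon,j}=\varepsilon_j$ for $1\le j\le s$. The columns of $D$ are all the vectors $d=(d_\varepsilon)$ with entries $\pm1$. The set $S_s$ indexes the columns of $H$.

**Theorem 1.** Let $X$ be a finite-dimensional real normed space and let $s\ge1$.

(a) The constant $\kappa_s(X)$ is the least $\kappa$ such that any $s$ points of $K$ lie in a zonotope contained in $\kappa K$. It is also equal to $\rho_X(T_s,S_s)$.

(b) One has $\kappa_s(X)\le\beta_s$, with equality for $X=\ell_\infty^n$ when $n\ge s$.

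(c) If $\kappa_s(X)=1$, then $\rho_X(A,S)=\rho_{\mathbb R}(A,S)$ for all $A$ and all $|S|\le s$. If $\kappa_s(X)>1$, then for every $t$ some matrix satisfies the real null space property on all sets of size at most $t$, yet violates (1) on a set of size $s$.

*Proof.* Let $\zeta$ be the infimum of the constants $\kappa$ with the zonotope property in (a), and let $\tau=\rho_X(T_s,S_s)$.

Given $w_1,\dots,w_s\in K$, take the zonotope $Z$ with generators $z_\varepsilon=2^{-s}\sum_j\varepsilon_jw_j$. It contains each $w_j=\sum_\varepsilon\varepsilon_jz_\varepsilon$. By convexity and symmetry,

$$h_Z(u)=\mathbb E\Big|\sum_j\varepsilon_j\langle w_j,u\rangle\Big|\le\beta_s\|u\|.$$

Hence $\zeta\le\beta_s$.

Next let $|S|\le s$, $\rho=\rho_{\mathbb R}(A,S)<\infty$, $\mathbf u\in\ker_XA$, and $\kappa>\zeta$. For $j\in S$, choose $w_j\in K$ with $\langle w_j,u_j\rangle=\|u_j\|$. Enclose these points in a zonotope $Z\subseteq\kappa K$ with generators $z_k$. Each vector $(\langle z_k,u_j\rangle)_{j\le N}$ lies in $\ker_{\mathbb R}A$. Summing the real inequalities over $k$ gives

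$$\sum_{j\in S}\|u_j\|\le\sum_{j\in S}h_Z(u_j)\le\rho\sum_{\ell\in\overline S}h_Z(u_\ell)\le\kappa\rho\sum_{\ell\in\overline S}\|u_\ell\|.\tag{3}$$

So $\kappa_s(X)\le\zeta$.

For real vectors, $\|Ha\|_\infty=\|a\|_1$ and $\|Db\|_\infty\le\|b\|_1$. Moreover, each column of $H$ is a column of $D$. It follows that $\rho_{\mathbb R}(T_s,S_s)=1$, and so $\tau\le\kappa_s(X)$.

To close the chain of inequalities, we use the Hahn–Banach theorem, as is done in [3]. Let $w_1,\dots,w_s\in K$. On $\ker_XT_s$, we have $|\sum_{j\le s}\langle w_j,u_j\rangle|\le\tau\sum_d\|u_d\|$. Hence there are $v_d\in\tau K$ such that the functional

$$\mathbf u\mapsto\sum_{j\le s}\langle w_j,u_j\rangle+\sum_d\langle v_d,u_d\rangle$$

vanishes on $\ker_XT_s$. This functional therefore lies in the range of the transposed map. In other words, there are $z_\varepsilon\in\mathbb R^n$ with

$$w_j=\sum_\varepsilon\varepsilon_jz_\varepsilon,\qquad v_d=\sum_\varepsilon d_\varepsilon z_\varepsilon .$$

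The zonotope generated by the $z_\varepsilon$ contains the $w_j$. It is the convex hull of the $v_d$, so it lies in $\tau K$. Thus $\zeta\le\tau$ and the infimum is attained. This proves (a) and the inequality in (b).

Now let $X=\ell_\infty^n$ with $n\ge s$, and let $Z\subseteq\kappa K$ be a zonotope containing $e_1,\dots,e_s$. Convexity and symmetry give $\mathbb E|\sum_{j\le s}\varepsilon_ja_j|\ge(\beta_s/s)\sum_{j\le s}|a_j|$. Applying this to each generator, we obtain

$$\kappa\ge\mathbb E\,h_Z\Big(\sum_{j\le s}\varepsilon_je_j\Big)\ge\frac{\beta_s}{s}\sum_{j\le s}h_Z(e_j)\ge\beta_s ,$$

which completes (b).

The first assertion of (c) is immediate. For the second, pick $r$ with $1/\kappa_s(X)<r<1$. Relative to $S=S_s$, the matrix $[\,H/r\mid D\,]$ has real constant $r$ and $X$-valued constant $r\kappa_s(X)>1$. In each vector of its real null space, replace every coordinate $u_\ell$, $\ell\in\overline S$, by $M$ copies of $u_\ell/M$. The resulting subspace is the null space of a matrix with the same two constants relative to $S$. For a real vector $\mathbf u$ in this subspace and a set $S'$ with $|S'|\le t$,

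$$\|\mathbf u_{S'}\|_1\le(r+t/M)\,\|\mathbf u_{\overline S}\|_1,\qquad \|\mathbf u_{\overline{S'}}\|_1\ge(1-t/M)\,\|\mathbf u_{\overline S}\|_1 .$$

Since $\mathbf u\neq0$ forces $\mathbf u_{\overline S}\ne0$, any $M>2t/(1-r)$ will do. □

In the plane, the convex hull of $\pm w_1,\dots,\pm w_s$ is already a zonotope, so Theorem 1 contains the theorem of [3]. In higher dimensions, each additional element of the support can make a difference.

**Theorem 2.** For every integer $s\ge2$, there is a norm on $X=\mathbb R^{s+1}$, of class $C^\infty$ away from the origin, whose threshold is exactly $s$. Consequently:

(i) $\rho_X(A,S)=\rho_{\mathbb R}(A,S)$ for every real matrix $A$ and every $|S|\le s$;

(ii) for every $t$, there is a real matrix for which $\ell_1$-minimization recovers all $t$-sparse real vectors, while $(\mathrm P_X)$ fails to recover some signal with at most $s+1$ nonzero entries.

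*Proof.* By Theorem 1(c), it is enough to find a smooth norm with $\kappa_s(X)=1<\kappa_{s+1}(X)$. Put $n=s+1$ and number the coordinates from $0$ to $s$. The index $i$ always runs from $1$ to $s$.

Call *$s$-inequality* a functional

$$\Lambda(h)=\sum_\ell h(y_\ell)-\sum_{j=1}^sh(x_j),$$

defined by finitely many vectors of $\mathbb R^n$, possibly zero, whose *gap*

$$g(\lambda)=\sum_\ell|\langle y_\ell,\lambda\rangle|-\sum_{j=1}^s|\langle x_j,\lambda\rangle|$$

is nonnegative on $\mathbb R^n$. If $\Lambda(\|\cdot\|)\ge0$ for every $s$-inequality, then $\kappa_s(X)=1$. Indeed, given $\mathbf u\in\ker_XA$, take the $x_j$ to be the entries on $S$, and $y_\ell=\rho_{\mathbb R}(A,S)\,u_\ell$ for $\ell\in\overline S$. We shall construct a norm that obeys every $s$-inequality and violates one particular $(s+1)$-inequality.

*The inequality to be violated.* For $\eta\in\{\pm1\}^s$, let $v_\eta=(1,\eta)$. Set

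$$\Lambda_*(h)=\sum_\eta h(v_\eta)-h\big((2^s-2)e_0\big)-\sum_ih(2e_i).$$

Its gap is

$$g_*(\lambda)=\sum_\eta|\langle v_\eta,\lambda\rangle|-(2^s-2)|\lambda_0|-2\sum_i|\lambda_i|.\tag{4}$$

This function is invariant under sign changes of the coordinates. For $\lambda$ with nonnegative coordinates, bound $|\langle v_\eta,\lambda\rangle|$ from below by $-\langle v_\eta,\lambda\rangle$ if $\eta=(-1,\dots,-1)$, and by $\langle v_\eta,\lambda\rangle$ otherwise. This gives $g_*\ge0$, with equality on the open cone

$$F=\Big\{\lambda:\ \sum_i|\lambda_i|-2\min_i|\lambda_i|<|\lambda_0|<\sum_i|\lambda_i|\Big\}.$$

In contrast, $g_*(\lambda)=2(|\lambda_0|-\sum_i|\lambda_i|)>0$ on the open cone

$$B=\Big\{\lambda:\ |\lambda_0|>\sum_i|\lambda_i|,\ \ \lambda_1\cdots\lambda_s\ne0\Big\}.$$

Any norm with $\Lambda_*(\|\cdot\|)<0$ has $\kappa_{s+1}(X)>1$. To see this, take a matrix whose real null space consists of the vectors

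$$\big((2^s-2)\lambda_0,\ 2\lambda_1,\dots,2\lambda_s,\ (\langle v_\eta,\lambda\rangle)_\eta\big),\qquad\lambda\in\mathbb R^n,$$

and let $S$ index the first $s+1$ coordinates. The real constant is at most $1$, since $g_*\ge0$. The $X$-valued null vector $((2^s-2)e_0,2e_1,\dots,2e_s,(v_\eta)_\eta)$ shows that the other constant exceeds $1$.

For $s=2$, the space $\ell_4^3$ now suffices: $\kappa_2=1$ by Theorem 1(b), and $\Lambda_*(\|\cdot\|_4)=4\cdot3^{1/4}-6<0$. From here on, $s\ge3$.

Let $\Sigma$ be the Euclidean unit sphere of $\mathbb R^n$. We identify even functions on $\Sigma$ with their even, $1$-homogeneous extensions. The cosine transform

$$\mathcal C\varphi(x)=\int_\Sigma|\langle x,\lambda\rangle|\,\varphi(\lambda)\,d\lambda$$

is a bijection of the space of even $C^\infty$ functions on $\Sigma$ onto itself, continuous in both directions (see [4]). An $s$-inequality $\Lambda$ with gap $g$ satisfies $\Lambda(\mathcal C\varphi)=\int_\Sigma g\varphi$. The construction rests on the following rigidity statement.

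**Claim.** *Let $g_k$ be gaps of $s$-inequalities $\Lambda_k$, and suppose that the measures $g_k\,d\lambda$ on $\Sigma$ converge weakly to a measure $\sigma$. If $\sigma(F\cap\Sigma)=0$, then $\sigma(B\cap\Sigma)=0$.*

*The norm, assuming the Claim.* As in Weil's examples of bodies that are only locally zonoids [9], we use the cosine transform of a density that is negative in places. Choose smooth even functions $f,b\ge0$ on $\Sigma$ that are positive exactly on $F\cap\Sigma$ and on $B\cap\Sigma$, respectively. Fix $\delta>0$ with $2\delta\int_\Sigma g_*<\int_\Sigma bg_*$. There is $M>0$ such that

$$\int_\Sigma(Mf+\delta-b)\,g\ge0\quad\text{for every gap $g$ of an $s$-inequality.}\tag{5}$$

Otherwise, for each $k\ge1$, we could find such a gap $g_k$, normalized by $\int_\Sigma g_k=1$, with

$$k\int_\Sigma fg_k+\delta<\int_\Sigma bg_k\le\max b.$$

A weak limit $\sigma$ of a subsequence would satisfy $\int f\,d\sigma=0$ and $\int b\,d\sigma\ge\delta$, contradicting the Claim.

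Define

$$\|x\|=\mathcal C(Mf+2\delta-b)(x).$$

This function is absolutely homogeneous and smooth away from $0$. By (5), every $s$-inequality satisfies $\Lambda(\|\cdot\|)\ge\delta\int_\Sigma g\ge0$. The gap $|\langle y,\lambda\rangle|$ yields $\|y\|>0$ for $y\ne0$. The gap $|\langle y,\lambda\rangle|+|\langle y',\lambda\rangle|-|\langle y+y',\lambda\rangle|$ yields the triangle inequality. So $\|\cdot\|$ is a norm, and $\kappa_s(X)=1$. Finally, $fg_*=0$, so

$$\Lambda_*(\|\cdot\|)=\int_\Sigma(2\delta-b)\,g_*<0 .$$

It remains to establish the Claim.

*Step 1: a limiting distribution.* Let $\mathbb P=\Sigma/\{\pm1\}$ be the projective space, whose points we denote by nonzero representatives. The formula

$$\Lambda(\psi)=\int\mathcal C^{-1}\psi\,d\sigma=\lim_k\Lambda_k(\psi)$$

defines a distribution on $\mathbb P$. Along a subsequence, the directions of the $s$ vectors $x_j$ in $\Lambda_k$ converge, a zero vector being given an arbitrary direction. Their limits form a set $E\subset\mathbb P$ with $|E|\le s$. If $\psi\ge0$ is supported outside $E$, then $\Lambda_k(\psi)\ge0$ for large $k$. Hence $\Lambda$ is a nonnegative measure on $\mathbb P\setminus E$.

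For $\theta\in C_c^\infty(\mathbb R^n\setminus\{0\})$, put

$$\mathcal T\theta(x)=\int_{\mathbb R^n}|\langle x,\lambda\rangle|\,\theta(\lambda)\,d\lambda .$$

In polar coordinates, $\mathcal T\theta=\mathcal C\varphi_\theta$, where $\varphi_\theta$ is the even part of $\lambda\mapsto\int_0^\infty\theta(r\lambda)r^n\,dr$. Thus $\Lambda(\mathcal T\theta)=\int\varphi_\theta\,d\sigma$, and the hypothesis of the Claim gives

$$\Lambda(\mathcal T\theta)=0\quad\text{whenever }\operatorname{supp}\theta\subset F.\tag{6}$$

For $\varepsilon\in\{\pm1\}^s$, let $F_\varepsilon$ and $B_\varepsilon$ be the parts of $F$ and $B$ on which $\lambda_0>0$ and $\varepsilon_i\lambda_i>0$ for all $i$. These are open convex cones, and together with their negatives they make up $F$ and $B$. The Claim will follow if $\Lambda(\mathcal T\theta)=0$ for every $\theta$ supported in one of the $B_\varepsilon$.

*Step 2: the distribution is supported in the closed set $G=\{y\in\mathbb P: y^\perp\cap F=\emptyset\}$.* Let $y\notin G$ be a unit vector. Choose an open ball $U$ centered on $y^\perp$ whose closure lies in $F$ and meets no hyperplane $x^\perp$ with $x\in E\setminus\{y\}$. For $\theta\in C_c^\infty(U)$, integration by parts gives

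$$\psi_\theta(x):=\mathcal T(\partial_y^2\theta)(x)=\frac{2\langle x,y\rangle^2}{\|x\|_2}\int_{x^\perp}\theta .$$

This function vanishes near $G\cup(E\setminus\{y\})$, and $\Lambda(\psi_\theta)=0$ by (6).

Suppose first that $y\notin E$. Take $\theta\ge0$, positive at the center of $U$. Then $\psi_\theta$ is nonnegative, supported outside $E$, and positive at $y$. Therefore $\Lambda$ vanishes near $y$. This already shows that $\operatorname{supp}\Lambda\subseteq G\cup E$.

Suppose now that $y\in E$. Near $y$, the distribution $\Lambda$ is supported at $y$. Use temporarily orthonormal coordinates in which $y=(1,0)\in\mathbb R\times\mathbb R^{n-1}$, and let $\partial$ denote the derivative along $y$. On functions supported near $y$, the distribution is a finite sum

$$\psi\mapsto\sum_\alpha c_\alpha\,\partial_a^\alpha\psi(1,a)\big|_{a=0}.$$

Since $\psi_\theta(1,a)=2\int\theta(-\langle a,\mu\rangle,\mu)\,d\mu$, we obtain

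$$0=\Lambda(\psi_\theta)=2\sum_p(-1)^p\int\Big(\sum_{|\alpha|=p}c_\alpha\mu^\alpha\Big)\,\partial^p\theta(0,\mu)\,d\mu .$$

The finitely many functions $\partial^p\theta(0,\cdot)$ involved can be prescribed independently as test functions on $U\cap y^\perp$. Each polynomial in parentheses thus vanishes on an open set, so all the $c_\alpha$ are zero. Again, $\Lambda$ vanishes near $y$.

*Step 3: the shape of $G$.* We show that $G$ is contained in the union of the following pairwise disjoint compact *pieces*: the points $e_i$, the points $v_\eta$, and

$$R=\{(1,y'):\ \|y'\|_\infty\le1,\ \|y'\|_1\le s-2\}.$$

The closure of $F_\varepsilon$ contains the vectors $e_0+\varepsilon_ie_i$ and the vector $(s-2)e_0+\sum_i\varepsilon_ie_i$. If $y\in G$, then $\langle y,\cdot\rangle$ has constant sign on $F_\varepsilon$. So, for each $\varepsilon$, the $s+1$ numbers

$$y_0+\varepsilon_iy_i\quad(1\le i\le s),\qquad (s-2)y_0+\sum_i\varepsilon_iy_i$$

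are all nonnegative or all nonpositive. We may assume that $y_0\ge0$.

If $|y_i|>y_0$ for some $i$, choose $\varepsilon$ with $\varepsilon_iy_i=-|y_i|$ and $\varepsilon_jy_j=|y_j|$ for the other indices $j\ge1$. Then $y_0+|y_j|\le0$ for these $j$, so $y$ is a multiple of $e_i$.

Otherwise, normalize $y=(1,y')$ with $\|y'\|_\infty\le1$, and choose $\varepsilon_iy_i=-|y_i|$ for all $i$. Either all the $|y_i|$ equal $1$, and $y$ is some $v_\eta$, or one of the numbers $1-|y_i|$ is positive. The latter forces $\|y'\|_1\le s-2$, that is, $y\in R$.

*Step 4: a linear relation.* For a piece $Q$ and $w\in\mathbb R^n$, take a smooth even function that equals $\langle\cdot,w\rangle$ near the above representatives of $Q$ and vanishes near the other pieces. By Steps 2 and 3, the value of $\Lambda$ on this function depends only on $Q$ and $w$, and it is linear in $w$. We write it as $\langle z_Q,w\rangle$, and denote the resulting vectors by $z_i$, $z_\eta$ and $z_R$.

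On a piece that avoids $E$, the distribution $\Lambda$ is a nonnegative measure. Hence

$$\begin{aligned}
&z_i=c_ie_i\ \text{ with }c_i\ge0&&\text{if }e_i\notin E,\\
&z_\eta=c_\eta v_\eta\ \text{ with }c_\eta\ge0&&\text{if }v_\eta\notin E,\\
&\langle z_R,e_0\rangle\ge0&&\text{if }R\cap E=\emptyset .
\end{aligned}\tag{7}$$

Let $\lambda\in F_\varepsilon\cup B_\varepsilon$. Then $\langle y,\lambda\rangle>0$ for $y=(1,y')\in R$, because $|\sum_iy_i\lambda_i|$ is at most the sum of the $s-2$ largest $|\lambda_i|$, which is less than $\lambda_0$. The sign of $\langle e_i,\lambda\rangle$ is $\varepsilon_i$. Finally, $\langle v_\eta,\lambda\rangle$ is positive, except when $\eta=-\varepsilon$ and $\lambda\in F_\varepsilon$, in which case it is negative.

Consequently, if $\theta$ is supported in $F_\varepsilon$ or in $B_\varepsilon$ and $w=\int\lambda\,\theta(\lambda)\,d\lambda$, then $\mathcal T\theta$ equals $\pm\langle\cdot,w\rangle$ near each piece, with the signs just found. Setting $z=z_R+\sum_\eta z_\eta$, we get

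$$\Lambda(\mathcal T\theta)=
\begin{cases}
\big\langle z+\sum_i\varepsilon_iz_i-2z_{-\varepsilon},\,w\big\rangle&\text{if }\operatorname{supp}\theta\subset F_\varepsilon,\\[2pt]
\big\langle z+\sum_i\varepsilon_iz_i,\,w\big\rangle&\text{if }\operatorname{supp}\theta\subset B_\varepsilon .
\end{cases}$$

The vector $w$ can be arbitrary, so (6) yields

$$2z_\eta=z-\sum_i\eta_iz_i\quad\text{for all }\eta\in\{\pm1\}^s.\tag{8}$$

For $\theta$ supported in $B_\varepsilon$, it follows that $\Lambda(\mathcal T\theta)=2\langle z_{-\varepsilon},w\rangle$. It thus suffices to prove that every $z_\eta$ is zero.

*Step 5: counting the exceptional points.* Here we use $|E|\le s$. Let $J=\{i:e_i\notin E\}$ and $r=|J|$.

If $r=0$, then $E=\{e_1,\dots,e_s\}$, so (7) applies to $R$ and to all the $v_\eta$. Summing the zeroth coordinate of (8) over $\eta$ gives

$$2\sum_\eta c_\eta=2^s\Big(\langle z_R,e_0\rangle+\sum_\eta c_\eta\Big).$$

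All the terms are nonnegative, so every $c_\eta$ is zero.

If $r\ge1$, call $\eta$ *regular* when $v_\eta\notin E$. At most $r$ sign vectors are not regular. Partition $\{\pm1\}^s$ into blocks of size $2^r$ by fixing the coordinates outside $J$. For distinct regular $\eta,\eta'$ in the same block, (7) and (8) give

$$2c_\eta v_\eta-2c_{\eta'}v_{\eta'}=-\sum_{i\in J}(\eta_i-\eta_i')\,c_ie_i .$$

The zeroth coordinate shows that $c_\eta=c_{\eta'}$. A coordinate where $\eta_i\ne\eta_i'$ then shows that $2c_\eta=-c_i$. Both numbers are nonnegative, so $z_\eta=z_{\eta'}=0$.

When $r\ge2$, each block has at least $2^r-r\ge2$ regular elements, so $z_\eta=0$ for every regular $\eta$. When $r=1$, we have $z_\eta=0$ outside at most one block, which has two elements. In both cases, $z_\eta\neq0$ for at most $s$ sign vectors, and $s<2^{s-1}$ because $s\ge3$.

By (8), the map $\eta\mapsto z_\eta$ is affine. A nonzero affine map is nonzero on at least half of the cube: it is either constant, or it takes different values at the two ends of every edge in some direction. Therefore every $z_\eta$ is zero. This proves the Claim, and the theorem. □

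**Remark.** For $s=2$, the inequality $\Lambda_*(\|\cdot\|)\ge0$, applied to three arbitrary vectors $a,b,c$ in place of $e_0,e_1,e_2$, reads

$$2(\|a\|+\|b\|+\|c\|)\le\sum_{\pm,\pm}\|a\pm b\pm c\|.$$

This is Hlawka's inequality after a change of variables, so every norm with $\kappa_3(X)=1$ satisfies it. Witsenhausen [11] proved that a centered polytope whose support function satisfies Hlawka's inequality is a zonotope. By Theorem 1, the threshold of a polyhedral norm is therefore $2$ or $\infty$. In particular, for $s\ge3$ no polyhedral norm could serve in Theorem 2.

**Remark.** The positive statements carry over to $\ell_q$-minimization with $0<q<1$. Suppose that $|S|\le s$ and that $\sum_{j\in S}|u_j|^q\le\rho\sum_{\ell\in\overline S}|u_\ell|^q$ on $\ker_{\mathbb R}A$. Given $\mathbf u\in\ker_XA$, choose $Z$ as in (3) with $\kappa=\kappa_s(X)$. Let $\lambda=\sum_k\xi_kz_k$, where the $\xi_k$ are independent standard Cauchy variables. Then $\mathbb E|\langle\lambda,u\rangle|^q=\mathbb E|\xi_1|^q\,h_Z(u)^q$ for all $u\in X$. Averaging the real inequality for $(\langle\lambda,u_j\rangle)_{j\le N}$ gives

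$$\sum_{j\in S}\|u_j\|^q\le\kappa_s(X)^q\,\rho\sum_{\ell\in\overline S}\|u_\ell\|^q .$$

The equivalence of [6] thus extends to every norm, on supports of size up to its threshold. We do not claim that the factor $\kappa_s(X)^q$ is optimal, and we do not know whether Theorem 2 has an analogue for $q<1$.

**Remark.** The threshold $s$ occurs in every dimension $n\ge s+1$: take the $\ell_1$-sum of the space of Theorem 2 with $\ell_1^{\,n-s-1}$. In dimension at most $2$, every threshold is infinite. We do not know whether all finite thresholds already occur in dimension $3$.
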